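# Continuous Multipliers in the Reformulation-Linearization-Technique: An Exponential Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reformulation-linearization-technique (RLT) for binary mixed-integer programs has two variants, depending on whether constraints are also multiplied with continuous variables. Hof and Walter asked when they differ. We show that the difference can be exponential. For an assignment model on a $d$-regular bipartite expander with $2n$ nodes and $d\ge 10^4$, one first-level round with continuous multipliers yields the optimal bound. Without them, every branch-and-cut proof of this exact bound (using no objective cutoff) has size $2^{\Omega(n)}$, even if it iterates RLT cuts of level up to $d/12$ and uses arbitrary disjunctions on the binary variables. The exponent and the level are optimal up to constant factors. For complete bipartite graphs and first-level cuts, closing any constant fraction of the gap requires size $2^{n^{1/3-o(1)}}$, even with an objective cutoff.

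**Keywords:** reformulation-linearization-technique · disjunctive programming · branch-and-cut · mixed-integer programming · lower bounds

## 1 Introduction

The *reformulation-linearization-technique (RLT)* of Sherali and Adams [21] strengthens a relaxation $P\subseteq[0,1]^N$ by multiplying its constraints with variables and their complements and then linearizing the products. If only the variables in $B\subseteq N$ are binary, there is a choice. Multiplying with binary variables alone gives a closure $\mathcal R_B(P)$, the first level of a hierarchy $\mathcal R^k_B(P)$ that ends at the mixed-integer hull. Multiplying with all variables gives a closure $\widehat{\mathcal R}_B(P)\subseteq\mathcal R_B(P)$.

Hof and Walter [13] proved that $\widehat{\mathcal R}_B(P)$ dominates the disjunction of every valid equation $\sum_{j\in J}x_j=1$ with $J\subseteq B$. Their proof multiplies this equation with the continuous variables. They leave open whether such products are needed, and ask for which polyhedra the two closures differ. Since a solver can iterate its cuts, raise their level and branch, we study how much of this work it takes to replace the continuous multipliers.

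Exponential lower bounds are known for Chvátal–Gomory cuts [18], for lift-and-project and split cuts [8, 9], for branching on general disjunctions [7, 11] and, since recently, for Lovász–Schrijver proofs [22]. De Oliveira Oliveira and Pudlák [17] separated Lovász–Schrijver from Chvátal–Gomory proofs by a counting argument for matchings, which is related to our Proposition 2 (i). To our knowledge, no superpolynomial separation of the two RLT variants is known. In the pure binary case the variants coincide.

**Contribution and outline.** Section 2 defines the closures and branch-and-cut proofs. In Section 3 we attach one continuous variable to each node of an assignment problem on a $d$-regular bipartite graph with $2n$ nodes. We exhibit an inequality that is valid for $\widehat{\mathcal R}_B$. It is also valid for $\mathcal R^d_B$, and it has a proof of size $d2^n$ by disjunctive cuts.

Our main result, in Section 4, is that on expanders with $d\ge10^4$ these two alternatives are essentially optimal. Every branch-and-cut proof of the inequality with cuts of level at most $d/12$ has size at least $2^{n/300}$, regardless of coefficients and cut rank. We track the supports of tight inequalities, an idea from the lower bounds for tropical circuits by Jerrum and Snir [14] and by Hertrich and Stargalla [12]. Those circuits add two objects at a time, whereas a higher-level cut combines many inequalities with multipliers that depend on the solution. Lemma 6 handles such cuts.

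That result concerns the exact inequality. In Section 5 we prove a weaker exponential bound, for first-level cuts and complete bipartite graphs, that also covers approximate bounds and proofs of infeasibility. We reduce such proofs to a form to which the matching sunflowers of Cavalar, Göös, Riazanov, Sofronova and Sokolov [5] apply. We end with open problems.

## 2 Strengthening techniques

We write points as $(x,w)$, where $x\in\mathbb R^B$ are the binary and $w\in\mathbb R^{N\setminus B}$ the continuous variables. A polytope $P\subseteq[0,1]^N$ is given by inequalities $g\ge0$ with affine $g$. These always include the variable bounds, and an equation counts as two inequalities.

A *term* is a product
$$T(x)=\prod_{e\in T^+}x_e\prod_{e\in T^-}(1-x_e)$$
for disjoint $T^+,T^-\subseteq B$, and its *degree* is $|T^+|+|T^-|$. For a polynomial $f$, let $[f]$ arise by reducing $x_e^2$ to $x_e$ for all $e\in B$ and replacing each nonlinear monomial by a new variable.

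The closure $\mathcal R^k_B(P)$ is the projection onto $(x,w)$ of the system $[Tg]\ge0$, where $g\ge0$ ranges over the inequalities of $P$ and $T$ over the terms of degree at most $k$. The closure $\widehat{\mathcal R}_B(P)$ is defined like $\mathcal R_B(P)=\mathcal R^1_B(P)$, with the additional multipliers $w_i$ and $1-w_i$ for $i\in N\setminus B$.

**Proposition 1.** *If $g\ge0$ is valid for $\mathcal R^k_B(P)$, then*
$$g(x,w)=\sigma+\sum_\ell T_\ell(x)\,g_\ell(x,w)\qquad\forall (x,w)\in\{0,1\}^B\times\mathbb R^{N\setminus B}\tag{1}$$
*for a constant $\sigma\ge0$, terms $T_\ell$ of degree at most $k$, and positive multiples $g_\ell\ge0$ of inequalities of $P$.*

*Proof.* If the closure is nonempty, apply Farkas' lemma to the linearized system and substitute the monomials back. If it is empty, Farkas' lemma gives such a representation of $-1$. Moreover, $g+K$ is a nonnegative combination of variable bounds for large $K$, and we add $K$ times the representation of $-1$. ∎

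We call (1) a *level-$k$ certificate* with *conclusion* $g$ and *premises* $g_\ell$. It will be important that (1) holds also for infeasible binary $x$.

**Branch-and-cut.** A *disjunction* is a condition $\bigvee_{h\in H}(x\in D_h)$ with polyhedra $D_h\subseteq\mathbb R^B$. It must hold for every binary $x$ that satisfies those constraints of $P$ in which $w$ does not occur. Split disjunctions and the disjunctions of cardinality equations are examples.

A *level-$k$ proof* of $g^\star\ge0$ from $P$ is a rooted tree whose nodes carry systems of inequalities. The root carries that of $P$. An inner node with polytope $Q$ performs one of three operations.

- *RLT cut:* its only child receives one additional inequality that is valid for $\mathcal R^k_B(Q)$.
- *Disjunctive cut* [2]: its only child receives one additional inequality that is valid for $\{(x,w)\in Q\mid x\in D_h\}$ for every $h\in H$, for some disjunction.
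- *Branching:* for some disjunction, there is one child for each $h\in H$, which receives the additional constraints $x\in D_h$.

At every leaf, $g^\star\ge0$ must be valid for the polytope of that leaf. The *size* is the number of nodes, where a node with a disjunctive cut is counted $|H|$ times. A *refutation* is a proof of $-1\ge0$.

Every cut may be reused arbitrarily often. In particular, level-1 proofs include iterated lift-and-project cuts, split cuts and linear Lovász–Schrijver cuts [15] with binary multipliers.

## 3 An assignment model

Let $G=(U\cup V,E)$ be a simple $d$-regular bipartite graph with $|U|=|V|=n$. We use binary variables $x\in\mathbb R^E$, so $B=E$, and continuous variables $w=(u,v)\in\mathbb R^U\times\mathbb R^V$. Sums of entries are written as $u(I)=\sum_{i\in I}u_i$, and $\delta(i)$ is the set of edges at node $i$. The polytope $P_G$ consists of the points of the unit cube with
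$$x(\delta(i))=1\qquad\forall i\in U\cup V,\tag{2a}$$
$$u_i-v_j\le 1-x_{ij}\qquad\forall ij\in E.\tag{2b}$$

The binary solutions of (2a) are the incidence vectors $\chi^M$ of the perfect matchings $M$. We denote the set of perfect matchings by $\mathcal M$. For $x=\chi^M$, the feasible vectors $w$ form the *fibre*
$$F_M:=\{(u,v)\in[0,1]^{U\cup V}\mid u_i\le v_j\ \ \forall ij\in M\}.$$
Hence, all mixed-integer points satisfy
$$u(U)-v(V)\le0,\tag{3}$$
and this bound is attained. There are three ways to derive it.

**Proposition 2.** *Inequality (3)*

1. *is valid for $\widehat{\mathcal R}_B(P_G)$,*
2. *is valid for $\mathcal R^d_B(P_G)$, and*
3. *has a proof of size at most $d2^n$ that uses only disjunctive cuts for the equations (2a).*

*Proof.* (i): Multiplying (2b) with $x_{ij}$ gives $[x_{ij}u_i]\le[x_{ij}v_j]$. Multiplying (2a) with $w_i$ gives
$$\sum_{e\in\delta(i)}[x_ew_i]=w_i\qquad\forall i\in U\cup V.\tag{4}$$
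Thus, $u(U)=\sum_{ij\in E}[x_{ij}u_i]\le\sum_{ij\in E}[x_{ij}v_j]=v(V)$.

(ii): It suffices to derive (4). Let $T$ range over the terms with $T^+\cup T^-=\delta(i)$. Equation (2a) yields $(|T^+|-1)[T]=0$, and the bounds yield $0\le[Tw_i]\le[T]$. Hence, $(|T^+|-1)[Tw_i]=0$. Summing over $T$ gives (4), since $\sum_T(|T^+|-1)T=x(\delta(i))-1$.

(iii): Let $U=\{1,\dots,n\}$. For $J\subseteq V$ with $|J|=t$, let $\Delta_J(x)$ be the sum of all $x_{ij}$ with $i\le t$ and $j\notin J$. In order of increasing $t\ge1$ we derive
$$u_1+\dots+u_t-v(J)\le n\,\Delta_J(x)$$
from the disjunction $\bigvee_{tj\in E}(x_{tj}=1)$. The inequality for $J=\emptyset$ is trivial. If $x_{tj}=1$ with $j\notin J$, then $\Delta_J(x)\ge1$, and the inequality follows from the bounds. If $x_{tj}=1$ with $j\in J$, then $u_t\le v_j$ and $\Delta_J(x)=\Delta_{J\setminus\{j\}}(x)$, so it follows from the inequality for $J\setminus\{j\}$. The case $J=V$ is (3). ∎

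A single round of low level achieves very little.

**Proposition 3.** *For $G=K_{n,n}$ and $0\le k\le n-1$, some point of $\mathcal R^k_B(P_G)$ satisfies $u(U)-v(V)=n-k-1$.*

*Proof.* Let $M\in\mathcal M$ be uniformly random, let $M-j$ be $M$ without its edge at $j$, and let $\theta:=(n-k-1)/n$. For polynomials $f(x)$ we set
$$[f]:=[u_if]:=\mathbb E f(\chi^M),\qquad [v_jf]:=\mathbb Ef(\chi^M)-\theta\,\mathbb Ef(\chi^{M-j}).$$
Then $u(U)-v(V)=\theta n$. The products of terms with the constraints on $x$ alone, with the bounds on $u$, and with $v_j\le1$ are clearly satisfied. Those with (2b) and with $v_j\ge0$ follow from
$$\mathbb E\big(T(\chi^M)(1-\chi^M_{ij})\big)\ge\theta\,\mathbb E\,T(\chi^{M-j}),$$
which we now verify for terms $T$ of degree at most $k$.

If $T^+$ contains an edge at $j$, then the right-hand side is zero. Otherwise, write $T=T'\prod_{i'\in I}(1-x_{i'j})$, where $T'$ involves no edge at $j$. Reveal the partners of the at most $k-|I|$ nodes of $V$ that occur in $T'$. This determines $T'(\chi^M)=T(\chi^{M-j})$. The partner of $j$ is uniform among the remaining nodes of $U$, of which at least $n-k-1$ lie outside $I\cup\{i\}$. This proves the inequality. ∎

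To treat arbitrarily many rounds, we follow each perfect matching through a proof.

**Lemma 4.** *Let $P$ be $P_G$, possibly with one additional inequality in $w$. Given a level-$k$ proof of $g^\star\ge0$ from $P$ of size $S$, there is a list of at most $S$ level-$k$ certificates and, for each $M\in\mathcal M$, a sublist of certificates* used by $M$, *with the following properties. The last certificate used by $M$ has conclusion $g^\star$. Each premise of a certificate used by $M$ is a positive multiple of*

- *an inequality of $P$,*
- *an inequality in $x$ alone that $\chi^M$ satisfies, or*
- *the conclusion of an earlier certificate used by $M$.*

*Proof.* Proposition 1 gives a certificate for each RLT cut. Applied with $k=0$, it gives one for each leaf and one for each $h\in H$ of each disjunctive cut. List them such that ancestors come first. For $M\in\mathcal M$, select in every disjunction an index $h$ with $\chi^M\in D_h$. This determines a path from the root to a leaf, and one certificate for each cut on the path and for the leaf. ∎

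## 4 A lower bound for higher levels

Let $\Gamma\in\{0,1\}^{U\times V}$ be the biadjacency matrix of $G$. We call $G$ an *expander* if $d\ge10^4$ and the second largest singular value of $\Gamma$ is at most $d/48$, that is,
$$\Big\|\Gamma-\frac dn\mathbf 1\mathbf 1^\intercal\Big\|_2\le\frac d{48}.\tag{5}$$
The graph $K_{n,n}$ is an expander for $n\ge10^4$. For each fixed $d\ge10^4$ there are infinitely many expanders, since infinitely many $d$-regular bipartite graphs have second singular value at most $2\sqrt{d-1}$ [16].

Write affine functions as
$$g(x,u,v)=\beta(x)-a^\intercal u+b^\intercal v.$$
We call $g$ *narrow* if $a$ has at most $n/48$ nonzero entries, and *wide* otherwise. The point $w^\circ:=\frac12\mathbf 1$ lies in every fibre. We call $g$ *tight for $M$* if $g(\chi^M,\cdot)$ is nonnegative on $F_M$ and vanishes at $w^\circ$.

**Lemma 5.** *If $g$ is tight for $M$, then $a_i=b_j\ge0$ for all $ij\in M$.*

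*Proof.* The point $w^\circ$ minimizes $g(\chi^M,\cdot)$ over $F_M$. Within $F_M$ we can increase or decrease $u_i$ and $v_j$ together, so $a_i=b_j$. We can also increase $v_j$ alone, so $b_j\ge0$. ∎

The next lemma shows that one certificate can turn narrow tight inequalities into a wide one only for exponentially few matchings. We evaluate the certificate at a suitable *partial* matching. The terms that equal 1 there also equal 1 for many of the perfect matchings in question. This yields a single decomposition of the conclusion that these matchings must largely respect.

**Lemma 6.** *Let $G$ be an expander, and consider a certificate (1) of level $k\le d/12$ with wide conclusion $g$. Let $\mathcal F$ be the set of all $M\in\mathcal M$ such that every premise $g_\ell$ with $T_\ell(\chi^M)=1$ is narrow and tight for $M$. Then $|\mathcal F|\le2^{-n/300}|\mathcal M|$.*

*Proof.* Assume $\mathcal F\ne\emptyset$. Let $(a,b)$ and $(a^\ell,b^\ell)$ be the coefficient vectors of $g$ and $g_\ell$. Comparing the coefficients of $w$ in (1) gives
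$$(a,b)=\sum_\ell T_\ell(x)\,(a^\ell,b^\ell)\qquad\forall x\in\{0,1\}^E.\tag{6}$$
For $M\in\mathcal F$, Lemma 5 and (6) imply $a_i=b_j$ for all $ij\in M$. In particular, $a$ and $b$ have the same number $s>n/48$ of nonzero entries.

*Choosing a partial matching.* For $A\subseteq E$ let $\mathcal F_A:=\{M\in\mathcal F\mid A\subseteq M\}$. As in the standard construction of spread families [1], fix a set $A$ that maximizes $|\mathcal F_A|(d/6)^{|A|}$. From now on, $M$ is uniformly random in $\mathcal F_A$. Comparing $A$ with $\emptyset$ and with $A\cup\{e\}$ gives
$$|\mathcal F|\le(d/6)^{|A|}|\mathcal F_A|\qquad\text{and}\qquad\Pr(e\in M)\le6/d\quad\forall e\in E\setminus A.\tag{7}$$

Call $\ell$ *stable* if $T_\ell(\chi^A)=1$, that is, if $T_\ell^+\subseteq A$ and $T_\ell^-\cap A=\emptyset$. By (7), every stable $\ell$ satisfies
$$\Pr\big(T_\ell(\chi^M)=1\big)\ge1-6k/d\ge\tfrac12.\tag{8}$$
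Hence, $g_\ell$ is narrow and tight for at least one perfect matching. By Lemma 5, both $a^\ell$ and $b^\ell$ are nonnegative and have at most $n/48$ nonzero entries. Moreover, (6) for $x=\chi^A$ reads
$$(a,b)=\sum_{\ell\text{ stable}}(a^\ell,b^\ell).\tag{9}$$

*The set $A$ is large.* In this part, $\ell$ ranges over the stable indices. With the convention $0/0=0$, define
$$p^\ell_i:=\sqrt{a^\ell_i/a_i},\qquad q^\ell_j:=\sqrt{b^\ell_j/b_j},\qquad\kappa_{ij}:=\sum_\ell p^\ell_iq^\ell_j.$$
By (9), the sum $\sum_\ell(p_i^\ell)^2$ equals 1 if $a_i\neq0$ and 0 otherwise, and similarly for $q$. Thus, $\sum_\ell\|p^\ell\|_2^2=\sum_\ell\|q^\ell\|_2^2=s$, and the Cauchy–Schwarz inequality gives $0\le\kappa_{ij}\le1$.

If $T_\ell(\chi^M)=1$, then Lemma 5 shows $p^\ell_i=q^\ell_j$ for all $ij\in M$, and so $\sum_{ij\in M}p^\ell_iq^\ell_j=\|p^\ell\|_2^2$. Together with (8), this yields
$$\mathbb E\,\kappa(M)\ge s/2.\tag{10}$$

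The bound on the supports gives $\|p^\ell\|_1\le\sqrt{n/48}\,\|p^\ell\|_2$, and likewise for $q^\ell$. From (5) and the Cauchy–Schwarz inequality we obtain
$$\kappa(E)=\sum_\ell(p^\ell)^\intercal\Gamma q^\ell\le\sum_\ell\Big(\frac dn\|p^\ell\|_1\|q^\ell\|_1+\frac d{48}\|p^\ell\|_2\|q^\ell\|_2\Big)\le\frac d{24}\sum_\ell\|p^\ell\|_2\|q^\ell\|_2\le\frac{ds}{24}.$$
By (7), it follows that $\mathbb E\,\kappa(M)\le|A|+\frac6d\kappa(E)\le|A|+s/4$. Comparing with (10) shows
$$|A|\ge s/4>n/192.$$

*Counting.* Let $\mu:=(d!)^{1/d}$. Stirling's bounds give $d/\mathrm e\le\mu\le(d/\mathrm e)(\mathrm ed)^{1/d}$. By Brègman's theorem [4], a bipartite graph with $m$ nodes on each side and degrees at most $d$ has at most $\mu^m$ perfect matchings. Thus, $|\mathcal F_A|\le\mu^{n-|A|}$. By the Egorychev–Falikman theorem [10], the doubly stochastic matrix $\Gamma/d$ has permanent at least $n!/n^n$. Thus, $|\mathcal M|\ge(d/\mathrm e)^n$. With (7) we conclude
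$$\frac{|\mathcal F|}{|\mathcal M|}\le\Big(\frac d{6\mu}\Big)^{|A|}\Big(\frac{\mathrm e\mu}d\Big)^n\le2^{-|A|}(\mathrm ed)^{n/d}\le2^{-n/192+0.0015\,n}\le2^{-n/300},$$
where we used $\log_2(\mathrm ed)/d\le0.0015$ for $d\ge10^4$. ∎

**Theorem 7.** *Let $G$ be an expander and let $k\le d/12$. Then every level-$k$ proof of (3) from $P_G$ has size at least $2^{n/300}$.*

*Proof.* Take the certificates from Lemma 4 and fix $M\in\mathcal M$. By induction along its sublist, all premises and conclusions of certificates used by $M$ are nonnegative on $\{\chi^M\}\times F_M$. The last conclusion is $v(V)-u(U)$, which is wide and tight for $M$. Consider the first certificate used by $M$ whose conclusion has these two properties.

At $(\chi^M,w^\circ)$, the left-hand side of (1) vanishes and all summands on the right are nonnegative. Hence, every premise $g_\ell$ with $T_\ell(\chi^M)=1$ is tight for $M$. Each such premise is also narrow. For multiples of earlier conclusions, this follows from the choice of the certificate. All other premises involve at most one $u$-variable, and $n\ge d\ge48$.

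Thus, every perfect matching belongs to the set $\mathcal F$ of Lemma 6 for some certificate in the list. The list therefore has at least $2^{n/300}$ members. ∎

By Proposition 2, the theorem fails for $k\ge d$, and its bound cannot exceed $d2^n$. Choosing $d$ constant or $d=n$ gives the two extreme cases.

**Corollary 8.** *In each of the following cases there are polytopes $P$, described by inequalities with coefficients in $\{0,\pm1\}$, such that some inequality valid for $\widehat{\mathcal R}_B(P)$ requires level-$k$ proofs of size $2^{\Omega(n)}$:*

1. *$k$ is fixed, and the description has $O(n)$ variables and nonzeros, for infinitely many $n$;*
2. *$k\le n/12$, and the description has $O(n^2)$ variables and nonzeros, for all $n\ge10^4$.*

## 5 Approximate bounds and infeasibility

An exact bound on continuous variables can be much harder to derive than an approximate one, as an example of Cook, Kannan and Schrijver [6] shows. We now prove that, at the first level, the separation does not depend on exactness. Let $G=K_{n,n}$, fix $\eta\in(0,1)$, and add an objective cutoff:
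$$P^\eta_n:=\{(x,u,v)\in P_G\mid u(U)-v(V)\ge(1-\eta)n\}.$$
Proposition 2 shows $\widehat{\mathcal R}_B(P_n^\eta)=\emptyset$.

In a level-1 certificate, a product $x_ew_i$ can only come from the multipliers $x_e$ and $1-x_e$. These products must therefore cancel for each $e$ separately. This lets us split a certificate into small steps whose left-hand sides do not depend on the matching.

**Lemma 9.** *If $P_n^\eta$ has a level-1 refutation of size $S$, then there are vectors $c_1,\dots,c_m$ with $m\le5(n+1)^4S$ and the following property. For each $M\in\mathcal M$ there are a set $I_M\subseteq\{1,\dots,m\}$ and inequalities*
$$c_t^\intercal w\le\beta_t(M),\qquad t\in I_M,\tag{11}$$
*the last of which is $0\le-1$. Each of them is implied by one inequality of $P_n^\eta$ with $x=\chi^M$ substituted, or by at most two earlier inequalities of (11).*

*Proof.* Consider a certificate from Lemma 4. Its summands $T_\ell g_\ell$ lie in a space of dimension at most $(|N|+1)^2=(n+1)^4$. By Carathéodory's theorem, we may assume that there are at most that many summands.

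For a term $T$, let $g_T$ be the sum of all $g_\ell$ with $T_\ell=T$. Flipping $x_e$ in (1) does not change the coefficients of $w$. Hence, $g_{x_e}$ and $g_{1-x_e}$ have the same coefficients of $w$. Consequently,
$$f_e:=x_e\,g_{x_e}+(1-x_e)\,g_{1-x_e}$$
has the form $\beta(x)-c^\intercal w$ for a constant vector $c$ and a possibly nonlinear function $\beta$.

We list, in this order, the premises $g_\ell$, the partial sums of each $g_T$, the nonzero functions $f_e$, the partial sums of $g_1+\sum_ef_e$, and the conclusion $g$. Here $g_1$ stands for $g_T$ with $T=1$. These are at most $5(n+1)^4$ functions, all of the form $\beta(x)-c^\intercal w$.

Concatenate these lists over all certificates. Let $I_M$ index the functions from the certificates used by $M$, and substitute $x=\chi^M$. The premises have the required property by Lemma 4. Each $f_e$ coincides with $g_{x_e}$ or $g_{1-x_e}$, each partial sum adds at most two earlier functions, and $g$ exceeds the last partial sum by $\sigma\ge0$. ∎

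The rest of the argument is Razborov's approximation method [20], with real thresholds as in [18] and with the sunflowers of [5]. A *$p$-random set* contains each element independently with probability $p$.

**Proposition 10 (Robust sunflower lemma [1, 3, 19]).** *There is a constant $C$ such that the following holds for $p,\varepsilon\in(0,\frac12]$. Every family of more than $(Cp^{-1}\log(s/\varepsilon))^s$ sets of size $s$ has a subfamily with at least two members and with intersection $Y$ such that, with probability at least $1-\varepsilon$, a $p$-random set contains $X\setminus Y$ for some member $X$ of the subfamily.*

A node set *covers* a matching if it contains an end of each of its edges. The next lemma is a covering variant of [5, Lemma 2], and we repeat the reduction used there.

**Lemma 11.** *Let $p,\varepsilon\in(0,\frac12]$, and let $\mathcal A$ be a family of more than $(\mathrm esC^2p^{-2}\log^2(2s/\varepsilon))^s$ matchings with $s$ edges each. Then there are a nonempty $\mathcal A'\subseteq\mathcal A$ and a matching $K$ that is a proper subset of every member of $\mathcal A'$ such that a $p$-random node set covers $K$ but no member of $\mathcal A'$ with probability at most $\varepsilon$.*

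*Proof.* Label the nodes randomly with $1,\dots,s$. Call a matching *consistent* if the two ends of each edge have the same label and different edges have different labels. This happens with probability $s!/s^{2s}\ge(\mathrm es)^{-s}$. Fix a labeling for which at least this fraction of $\mathcal A$ is consistent.

Consistent matchings are determined by their node sets. Proposition 10, applied to these sets of size $2s$, yields a subfamily $\mathcal A'$ and a set $Y$ with $|Y|<2s$. Let $K$ consist of the pairs of nodes in $Y$ with equal labels. Every $A\in\mathcal A'$ properly contains $K$, and each edge of $A\setminus K$ has an end outside $Y$. Hence, a set that covers $K$ and contains all nodes of $A$ outside $Y$ covers $A$. ∎

**Theorem 12.** *For fixed $\eta\in(0,1)$, every level-1 refutation of $P_n^\eta$ has size $2^{\Omega((n/\log^2n)^{1/3})}$. The same holds for every level-1 proof of $u(U)-v(V)\le\beta$ from $P_{K_{n,n}}$ with $\beta<(1-\eta)n$.*

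*Proof.* Adding the cutoff to all nodes turns a proof of the second kind into a refutation, so we only consider refutations. Let $n$ be large and set
$$p:=\eta/4,\qquad r:=\lfloor\gamma(n/\log^2n)^{1/3}\rfloor,\qquad\varepsilon:=n^{-6r}.$$
For a sufficiently small $\gamma=\gamma(\eta)>0$, the bound in Lemma 11 is at most $(n/(2\mathrm e))^s$ for all $s\le2r$. Take $c_1,\dots,c_m$ from Lemma 9. It suffices to prove $mr\ge2^r$, so assume the contrary.

For a node set $Z$, define $w^Z=(u,v)$ by $u_i=0$, $v_j=1$ for the nodes in $Z$ and $u_i=1$, $v_j=0$ for all other nodes. Then $u(U)-v(V)=n-|Z|$, and $u_i\le v_j$ holds if $Z$ covers $ij$. Probabilities of families of node sets refer to a $p$-random $Z$.

*Pruning.* We maintain a family $\mathcal Z$, which initially consists of all $Z$ with $|Z|\le\eta n$. For a matching $A$, let
$$\theta_t(A):=\max\{c_t^\intercal w^Z\mid Z\in\mathcal Z\text{ covers }A\},$$
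where $\max\emptyset=-\infty$. These values can only decrease when $\mathcal Z$ shrinks.

For $t=1,\dots,m$, and within each $t$ for $s=2r,2r-1,\dots,r+1$, we perform the following *round $(t,s)$*. For each matching $K$ with $|K|<2r$, consider the nested families
$$\{Z\in\mathcal Z\mid Z\text{ covers }K,\ c_t^\intercal w^Z>\tau\},\qquad\tau\in[-\infty,\infty),$$
and mark the largest one whose probability is at most $\varepsilon$. Then delete all marked families from $\mathcal Z$. There are at most $n^{4r}$ choices of $K$, so all rounds together delete probability at most
$$mr\,n^{4r}\varepsilon<(2/n^2)^r.\tag{12}$$

Let $\theta_t$ and $\theta_t'$ denote the values before and after round $(t,s)$. Call a matching $A$ with $s$ edges *exceptional* in this round if no proper subset $K\subset A$ satisfies $\theta'_t(K)\le\theta_t(A)$.

We claim that at most $(n/(2\mathrm e))^s$ matchings are exceptional in this round. Otherwise, Lemma 11 yields $\mathcal A'$ and $K$. Choose $A\in\mathcal A'$ with maximum $\theta_t(A)$. The sets $Z\in\mathcal Z$ that cover $K$ and satisfy $c_t^\intercal w^Z>\theta_t(A)$ cover no member of $\mathcal A'$. Together they have probability at most $\varepsilon$, and so they are deleted. This gives $\theta_t'(K)\le\theta_t(A)$, a contradiction.

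A uniformly random perfect matching contains a given matching with $s$ edges with probability $(n-s)!/n!\le(\mathrm e/n)^s$. Hence, it contains an exceptional matching of some round with probability at most $mr2^{-r}<1$. Fix $M\in\mathcal M$ that contains none.

*Induction.* We show that for each $t\in I_M$ there is a set $A_t\subseteq M$ with $|A_t|\le r$ such that $\theta_t(A_t)\le\beta_t(M)$ holds after the rounds for $t$.

Suppose that inequality $t$ of (11) is implied by one inequality of $P_n^\eta$. If this is (2b) for an edge $ij\in M$, take $A_t=\{ij\}$. Otherwise, it holds for all $w^Z$ with $Z\in\mathcal Z$, and we take $A_t=\emptyset$.

If inequality $t$ is implied by at most two earlier ones, let $A$ be the union of their sets. Then $|A|\le2r$ and $\theta_t(A)\le\beta_t(M)$ hold before the rounds for $t$. Whenever $|A|=s$ in round $(t,s)$, the set $A$ is not exceptional, so we can replace it by a proper subset and keep $\theta_t(A)\le\beta_t(M)$. After round $(t,r+1)$ we have $|A|\le r$, which completes the induction.

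The last inequality of (11) is $0\le-1$. Thus, some matching $A$ with $|A|\le r$ is covered by no set in the final family $\mathcal Z$. With probability at least $p^r$, the random set $Z$ contains all ends of $A$ in $U$. Conditioned on this, $\mathbb E|Z|\le r+2pn\le\frac23\eta n$, and Markov's inequality gives $|Z|\le\eta n$ with probability at least $\frac13$. Hence, probability at least $p^r/3$ was deleted, which contradicts (12) for large $n$. ∎

**Remark 13.** The proofs of Theorems 7 and 12 remain valid if $\sigma$ in (1) is any function of $x$ that is nonnegative on perfect matchings. Both bounds therefore persist if each RLT system is augmented by any finite set of valid inequalities for the products of binary variables. Examples are linearized squares of polynomials in $x$ and the facets of the quadratic assignment polytope.

## 6 Conclusions

The domination theorem of Hof and Walter multiplies cardinality equations with continuous variables. In our model, the $2n$ products (4) of this kind cannot be replaced by subexponentially many cuts with binary multipliers of level up to $d/12$, even together with disjunctive cuts and branching. This determines how costly the omission can be, up to constant factors in the exponent and in the level. It does not characterize all polyhedra for which the two closures differ.

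Theorem 7 needs the exact bound, while Theorem 12 is restricted to the first level and has a smaller exponent.

**Question 14.** For fixed $\eta$, is there a $\gamma>0$ such that refutations of $P_n^\eta$ of level $\gamma n$ require size $2^{\Omega(n)}$?

Remark 13 allows squares as additional constraints, but not as multipliers of the inequalities of $P$.

**Question 15.** Does a similar separation hold if squares of low-degree polynomials in the binary variables are allowed as multipliers?

## References

1. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Ann. Math. 194 (2021)
2. Balas, E.: Disjunctive programming. Ann. Discrete Math. 5 (1979)
3. Bell, T., Chueluecha, S., Warnke, L.: Note on sunflowers. Discrete Math. 344 (2021)
4. Brègman, L.M.: Some properties of nonnegative matrices and their permanents. Soviet Math. Dokl. 14 (1973)
5. Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., Sokolov, D.: Monotone circuit complexity of matching. arXiv:2507.16105 (2025)
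6. Cook, W., Kannan, R., Schrijver, A.: Chvátal closures for mixed integer programming problems. Math. Program. 47 (1990)
7. Dadush, D., Tiwari, S.: On the complexity of branching proofs. arXiv:2006.04124 (2020)
8. Dash, S.: Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. Math. Oper. Res. 30 (2005)
9. Dash, S.: On the complexity of cutting-plane proofs using split cuts. Oper. Res. Lett. 38 (2010)
10. Egorychev, G.P.: The solution of van der Waerden's problem for permanents. Adv. Math. 42 (1981); Falikman, D.I.: Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. Math. Notes 29 (1981)
11. Gläser, M., Pfetsch, M.E.: Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320 (2023)
12. Hertrich, C., Stargalla, M.: Tropical circuits with scalar multiplication gates. arXiv:2607.11540 (2026)
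13. Hof, H.A., Walter, M.: Geometry of the reformulation-linearization-technique: Domination of disjunctions. arXiv preprint (2025)
14. Jerrum, M., Snir, M.: Some exact complexity results for straight-line computations over semirings. J. ACM 29 (1982)
15. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0-1 optimization. SIAM J. Optim. 1 (1991)
16. Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families I: Bipartite Ramanujan graphs of all degrees. Ann. Math. 182 (2015)
17. de Oliveira Oliveira, M., Pudlák, P.: Representations of monotone Boolean functions by linear programs. In: Computational Complexity Conference (2017)
18. Pudlák, P.: Lower bounds for resolution and cutting plane proofs and monotone computations. J. Symb. Log. 62 (1997)
19. Rao, A.: Coding for sunflowers. Discrete Analysis (2020)
20. Razborov, A.A.: Lower bounds on monotone complexity of the logical permanent. Mat. Zametki 37 (1985)
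21. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations and convex hull characterizations for mixed-integer zero-one programming problems. Discrete Appl. Math. 52 (1994)
22. Sheshadri, K.: Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471 (2026)
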